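# Reliability, Covering and VC-Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least-cost purchase of redundant units for a coherent system, subject to a bound $\beta$ on the failure probability of the whole system. The system is given by its $m$ minimal cutsets, and units fail independently. Suppose that the cutsets have VC-dimension $v$ and that the purchasable units have failure probabilities bounded away from zero. For each fixed $\varepsilon>0$ we give a randomized polynomial algorithm that finds a design with failure probability at most $(1+\varepsilon)\beta$ and cost $O(v\log\log m)$ times the optimum. The bound $\beta$ is arbitrary, and every balanced cutset matrix has $v\le2$. We then show that this order is best possible for every fixed $v\ge2$, unless NP has randomized quasi-polynomial algorithms. With perfect units the problem is known to be logarithmically hard to approximate even for $v=2$. Thus unreliable units make these covering problems exponentially easier to approximate.

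## 1. Introduction

Ball and Lin [2] single out a basic design problem: choose an option for each component of a coherent system so as to minimize cost, subject to a bound on system failure probability. Having no direct method, they bound the failure probability of each minimal cutset separately. In the variables $a_j=-\ln q_j$, where $q_j$ is a component failure probability, these bounds are linear covering constraints. Using balanced matrices, they solve the resulting integer program when the cutsets have at most two components and form a bipartite graph.

Our main contribution is a family of covering constraints, in the same variables, that captures the system constraint itself. It determines the approximability of the original problem for a wide class of systems.

The problem is specified by minimal cutsets $C_1,\dots,C_m$, where $m\ge2$. The system fails when all components of some $C_i$ fail. Each component is a parallel group of independent *units*, and it fails when none of its installed units works. Some units are already installed, and their failure probabilities are arbitrary. The others are *candidates*. Candidate $j=1,\dots,n$ has cost $w_j\ge0$ and failure probability $q_j=e^{-a_j}$, where $a_j\le A$. Costs and probabilities are rational. Let $F(S)$ be the system failure probability after the candidates in $S$ are installed. The reliability design problem is:

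**(RD)**
$$\text{Min }\sum_{j\in S}w_j\qquad\text{s.t.}\qquad F(S)\le\beta,\quad S\subseteq\{1,\dots,n\}.$$

We denote its optimal value by OPT.

The option lists of [2] reduce to this model with a loss of a factor 4. For a given component, let $q(t)$ be the least failure probability available for at most $t$ above the lowest price. Let $t_0$ be the least positive extra cost of an option. Install a unit with failure probability $q(0)$. For $r=0,1,\dots$, offer a candidate with cost $2^rt_0$ and failure probability $q(2^rt_0)/q(2^{r-1}t_0)$. An option of extra cost $t>0$ is matched by an initial segment of candidates costing less than $4t$. Conversely, any set of candidates is dominated by an option of no greater extra cost. The condition $a_j\le A$ holds if doubling the extra expenditure never divides the failure probability by more than $e^A$.

A set of components is *shattered* if each of its subsets is its intersection with some $C_i$. The *VC-dimension*, or simply dimension, is the largest size of a shattered set. Throughout, $v\ge1$ denotes a bound on it.

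Three shattered components produce the $3\times3$ odd-cycle submatrix in the cutset-component incidence matrix. Hence $v\le2$ whenever that matrix is balanced, which includes all consecutive systems. Location problems supply other examples. There the components are stations, and a cutset consists of the stations within range of a customer. We have $v\le3$ for circular ranges in the plane, and $v\le4$ for a common response distance in an undirected planar road network [4].

Reliability optimization is NP-hard even for series systems [5]. Work on general structures has concentrated on heuristics and enumeration [12]. Swamy [17] and Xie and Ahmed [19] give bicriteria guarantees for covering under a probabilistic constraint. The former treats random demands, obtains logarithmic factors for set covering, and takes time polynomial in $1/\beta$. The latter treats continuous variables. We know of no earlier sublogarithmic guarantee for RD on systems of bounded dimension, or even on all balanced systems.

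Section 2 derives the covering constraints. Section 3 uses them in an algorithm, and Section 4 gives the lower bound. We close this section with the two main results. Put
$$\Lambda=1+\lceil\log_2\log_2m\rceil .$$

**Theorem 1.** *Let $0<\varepsilon\le1$, and let RD be feasible, with dimension at most $v$ and all candidate failure probabilities at least $e^{-A}$. A randomized algorithm, polynomial in the input length and $1/\varepsilon$, returns with probability at least $3/4$ a design $S$ with*
$$F(S)\le(1+\varepsilon)\beta,\qquad w(S)=O\big(\varepsilon^{-2}(1+A)\,v\Lambda\big)\,\mathrm{OPT}.$$

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix $v\ge2$ and $\sigma\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized polynomial algorithm finds, with probability at least $3/4$ on every feasible instance of dimension at most $v$, a design with*
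$$F(S)\le\sigma\beta,\qquad w(S)\le c_0v\Lambda\,\mathrm{OPT}.$$
*This holds even if no unit is preinstalled and every candidate fails with probability $1/2$.*

Both qualifications in Theorem 1 deserve comment. A tolerance in $\beta$ is to be expected, since evaluating $F$ is #P-hard already for bipartite systems [14]. Some dependence on $A$ is necessary. With perfect units RD contains set covering, and Kumar, Arya and Ramesh [11] exclude a factor $o(\log m)$ for set covering unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{O(\log\log n)})$. Their result holds when any two components share at most one cutset, in which case $v\le2$.

## 2. Covering Constraints For System Failure

In this section $\mathcal A$ is a list of at most $m$ subsets of a finite ground set, with dimension at most $v$. For $y\ge0$, let element $j$ fail independently with probability $e^{-y_j}$. A set fails if all its elements do. Let $f(y)$ be the probability that some member of $\mathcal A$ fails. We write $y(C)=\sum_{j\in C}y_j$.

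For $M>0$ define
$$\psi_M(p)=\frac{p}{\ln(1+M/p)},\qquad\psi_M(0)=0.$$
This function increases with $p$ and decreases with $M$. We shall use the inequality $\ln(1+z/t)\ge\ln(1+z)/t$, valid for $t\ge1$. It shows that changing $M$ by a factor $t$ changes $\psi_M(p)$ by a factor of at most $t$. Changing $p$ by a factor $t$ changes it by a factor of at most $t^2$.

The first proposition gives the constraints, and it does not use the dimension. Its proof is a weighted second moment argument, of the kind used for random coverings [16] and for percolation on trees [13].

**Proposition 1.** *Let $\nu$ be any probability distribution on $\mathcal A$, and let $p_j$ be the probability under $\nu$ that a set contains $j$. For all $M>0$ and $y\ge0$,*
$$(1+M)f(y)\ \ge\ 1-\sum_j\psi_M(p_j)\,y_j. \tag{1}$$

**Proof:** Discard the sets with $\nu(C)=0$ and the elements with $p_j=0$. Put $\ell_j=\ln(1+M/p_j)$ and $\theta_j=y_j/\ell_j$. Let $\mathcal B$ consist of the sets with $\theta(C)\le1$. By Markov's inequality, $\nu(\mathcal B)$ is at least the right side of (1). We may assume $\nu(\mathcal B)>0$. Define
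$$Z=\sum_{C\in\mathcal B}\nu(C)\,e^{y(C)}\,\mathbf 1[C\text{ fails}].$$
Then
$$EZ=\nu(\mathcal B),\qquad EZ^2=\sum_{C,C'\in\mathcal B}\nu(C)\nu(C')\,e^{y(C\cap C')}.$$

Fix $C\in\mathcal B$. The number $y(C\cap C')$ is a convex combination of the numbers $\ell_j\mathbf 1[j\in C']$ for $j\in C$, with weights $\theta_j$, and of zero. Therefore
$$e^{y(C\cap C')}\le1+\sum_{j\in C}\theta_j\,\mathbf 1[j\in C']\,\frac M{p_j}.$$
The $\nu$-average of the right side over $C'$ is at most $1+M$. Hence $EZ^2\le(1+M)\nu(\mathcal B)$, and
$$f(y)\ge\Pr[Z>0]\ge\frac{(EZ)^2}{EZ^2}\ge\frac{\nu(\mathcal B)}{1+M}.\qquad\|$$

**Example 1.** Take the cutsets $\{0,j\}$ for $j=1,\dots,m$, and let $\beta=1/4$. The separate necessary conditions $y_0+y_j\ge\ln4$ can be met with $y_0=0$ and all $y_j=\ln4$. The system then fails with probability close to 1 for large $m$. The sufficient conditions $y_0+y_j\ge\ln(4m)$ exclude the feasible choice $y_0=\ln4$ with all other $y_j=0$. With $\nu$ uniform and $M=1$, inequality (1) gives the necessary condition
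$$\frac{y_0}{\ln2}+\frac1m\sum_{j=1}^m\frac{y_j}{\ln(1+m)}\ \ge\ \frac12 .$$
The logarithm is charged to the private components and not to the shared one.

We now show that, in small dimension, some constraint of this form is always nearly tight. Suppose $f(y)>0$. Condition on the failure of some member of $\mathcal A$, and choose one of the failed members uniformly. We call its distribution the *failure distribution* at $y$.

The proof uses double sampling [8, 18]. It also uses Sauer's lemma [15]: a family of dimension at most $v$ has at most $\sum_{i\le v}\binom ti$ distinct intersections with a set of $t$ points.

**Proposition 2.** *Let $\varphi=f(y)>0$, and let $p_j$ be the marginals of the failure distribution at $y$. Then*
$$\sum_j\psi_{1/\varphi}(p_j)\,y_j\le15v\Lambda .$$

**Proof:** Let $C$ be the chosen failed set. For a set $J$ of elements, put $Y=y(J)$ and $X=\sum_{j\in J}p_jy_j$. Thus $X$ is the conditional mean of $y(C\cap J)$ given failure. Jensen's inequality gives
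$$\varphi\,e^X\le Q:=E\big[\mathbf 1[\text{failure}]\,e^{y(C\cap J)}\big]. \tag{2}$$
Each member $D$ of $\mathcal A$ fails with probability $e^{-y(D)}$, so $Q\le m$.

For a second bound on $Q$, place a Poisson number of red points, with mean $y_j$, on each element $j$. Let $j$ fail when it receives none. Independently place blue points on $J$ with the same means. If $b$ blue points lie on $C\cap J$, then the mean of $2^b$, given the red points and $C$, is $e^{y(C\cap J)}$.

Condition on the set $W$ of all points on $J$, ignoring their colors. The colors are then independent fair coins. The members of $\mathcal A$ cut out a family of subsets of $W$ of dimension at most $v$. On failure, the subset cut out by $C$ is entirely blue. Hence
$$\mathbf 1[\text{failure}]\,2^b\le\sum_D2^{|D|}\,\mathbf 1[D\text{ is blue}],$$
where $D$ runs over the distinct subsets cut out. Every term on the right has mean 1. Since $|W|$ is Poisson with mean $2Y$, Sauer's lemma gives
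$$Q\le\sum_{i\le v}\frac{(2Y)^i}{i!}\le\big(e\max\{1,2Y/v\}\big)^v. \tag{3}$$

Suppose that $p_j\ge\tau$ throughout $J$, where $0<\tau\le1$. Then $Y\le X/\tau$, so
$$\ln\max\{1,2Y/v\}\le\ln(4/\tau)+X/(2v).$$
Combining this with (2) and (3), we obtain
$$X\le2\ln(1/\varphi)+2v\ln(4e/\tau). \tag{4}$$

Put $\ell_j=\ln(1+1/(\varphi p_j))$ for $p_j>0$. This number is at least each of $\ln2$, $\ln(1/\varphi)$ and $\ln(1/p_j)$. Let $\tau_s=2^{-2^s}$, and define the classes
$$J_0=\{j:p_j\ge\tau_0\},\qquad J_s=\{j:\tau_s\le p_j<\tau_{s-1}\}\quad(1\le s<\Lambda).$$
For $j\in J_s$ we have $\ln(1/\tau_s)\le2\ell_j$ and $\ln(4e)\le4\ell_j$. Applied to a nonempty $J_s$, inequality (4) therefore gives $X\le14v\min_{j\in J_s}\ell_j$. Each class thus contributes at most $14v$ to $\sum_jp_jy_j/\ell_j$.

The remaining elements with $p_j>0$ have $p_j<1/m$, and hence $\ell_j\ge\ln(m/\varphi)$. By (2) and $Q\le m$, together they contribute at most 1. The total is at most $14v\Lambda+1$. $\|$

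**Proposition 3.** *Let $0<\eta\le1$. With $\varphi$ and $p_j$ as in Proposition 2, put $M=(1+\eta)/\varphi-1$ and $c_j=\psi_M(p_j)$. Then*
$$c\cdot y\le\frac{15v\Lambda}\eta,\qquad\text{and}\qquad f(y')\ge\frac\varphi{1+\eta}\,(1-c\cdot y')\quad\text{for all }y'\ge0 .$$

**Proof:** Since $M\ge\eta/\varphi$, we have $\psi_M\le\psi_{1/\varphi}/\eta$. Apply Propositions 2 and 1. $\|$

It follows that system failure probability is convex in the logarithmic variables, up to a scaling.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $T=135v\Lambda/\varepsilon^2$. For every fixed $b\ge0$ and every random vector $y\ge0$ with finite mean,*
$$f(b+T\,Ey)\le(1+\varepsilon)\,E f(b+y).$$

**Proof:** First let $b=0$. We may assume $f(T\,Ey)>0$. Apply Proposition 3 at $T\,Ey$ with $\eta=\varepsilon/3$. Then $c\cdot Ey\le\eta$, so
$$Ef(y)\ge\frac{1-\eta}{1+\eta}\,f(T\,Ey)\ge\frac{f(T\,Ey)}{1+\varepsilon}.$$

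In general, split each element into two parallel parts, the first failing with probability $e^{-b_j}$. Condition on the states of the first parts. Apply the preceding case to the members of $\mathcal A$ whose first parts have all failed, and then average. $\|$

## 3. Substitution For The System Constraint

We now regard each cutset as the set of all units of its components. This does not increase the dimension, since two units of one component cannot both belong to a shattered set. We begin with the sampling method of Karp, Luby and Madras [9].

**Proposition 4.** *Given a list of cutsets and rational failure probabilities, we can estimate the system failure probability, and the marginals of the failure distribution, to relative error $\eta$. We can also sample the unit states conditional on system failure, when this has positive probability. For error probability $\delta$, the time is polynomial in the input length, $1/\eta$ and $\ln(1/\delta)$.*

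**Proof:** Let $E_i$ be the event that cutset $i$ fails, and let $\rho$ count the failed cutsets. The probability that the system fails and cutset $i$ is chosen equals $\Pr[E_i]\,E[1/\rho\mid E_i]$. The first factor is a product. The second is the mean of a variable in $[1/m,1]$, so it can be estimated by sampling. The required quantities are sums and ratios of these probabilities.

To sample a state, choose $i$ in proportion to $\Pr[E_i]$, draw a state given $E_i$, and accept it with probability $1/\rho$. Each trial is accepted with probability at least $1/m$. $\|$

Fix a budget $B$ and discard the candidates costing more than $B$. Put
$$P=\{x\in[0,1]^n:w\cdot x\le B\},\qquad\eta=\varepsilon/20,\qquad T=\big\lceil30(1+\lceil A\rceil)v\Lambda/\eta^2\big\rceil .$$
For $x\in P$, let $R(x)$ be the random design that contains each $j$ independently with probability $\min\{1,Tx_j\}$.

The next proposition either certifies that $R(x)$ is good or produces a violated covering constraint. As with knapsack cover inequalities [3, 10], the constraint is formed after the units with large $x_j$ have been fixed.

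**Proposition 5.** *Let $x^*\in P$ be the incidence vector of a fixed, unknown feasible design. Given $x\in P$, a randomized polynomial procedure does one of the following, except with probability $\delta$:*

*(i) it correctly reports that $E\,F(R(x))\le(1+11\eta)\beta$;*

*(ii) it returns $g\in[0,1]^n$ with $g\cdot x^*\ge3\eta$ and $g\cdot x\le2\eta$.*

**Proof:** Let $H$ consist of the preinstalled units and the candidates with $Tx_j\ge1$. Call the other candidates *light*. The number $\Phi=E\,F(R(x))$ is itself a system failure probability. In that *averaged system*, all of $H$ is installed, and a light unit $j$ fails with probability
$$e^{-y_j}=1-Tx_j(1-q_j).$$
Since $1-e^{-a}\ge a/(1+a)$, we have
$$a_jx_j\le(1+A)\,y_j/T. \tag{5}$$

Estimate $\Phi$ to relative error $\eta$. If the estimate is at most $(1+9\eta)\beta$, report (i). Otherwise $\Phi\ge(1+7\eta)\beta$, and we construct $g$.

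Let $\omega$ be a state of the units in $H$. Let $\mathcal A_\omega$ list the light parts of those cutsets whose units in $H$ have all failed. It has at most $m$ members and dimension at most $v$. Write $f_\omega$ for its failure function, so that $\Phi=Ef_\omega(y)$. When $f_\omega(y)>0$, let $c^\omega$ be the vector given by Proposition 3 for $\mathcal A_\omega$ at $y$.

Denote by $\widetilde E$ the expectation over $\omega$ conditional on failure of the averaged system. It gives $\omega$ the weight $\Pr[\omega]f_\omega(y)/\Phi$. Put $y^*_j=a_jx^*_j$ for light $j$. Adding $H$ to the feasible design cannot increase its failure probability. Therefore
$$\beta\ge Ef_\omega(y^*)\ge\frac\Phi{1+\eta}\,\widetilde E\max\{0,1-c^\omega\cdot y^*\}.$$
Consequently,
$$\widetilde E\min\{1,c^\omega\cdot y^*\}\ge1-\frac{1+\eta}{1+7\eta}\ge4\eta .$$

Draw $O(\eta^{-2}\ln(2/\delta))$ independent states $\omega$ from the conditional distribution. By Hoeffding's inequality, their average value of $c^\omega\cdot y^*$ is at least $3\eta$, except with probability $\delta/2$.

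For each sampled state, estimate $f_\omega(y)$ and the marginals to relative error $\eta/100$. Since $M\ge\eta/f_\omega(y)$, this determines $M$ to within three percent. We can therefore compute, for each light $j$, a number between $a_jc^\omega_j$ and $2a_jc^\omega_j$. Average these numbers over the samples, round up to a multiple of $\eta/n$, and truncate at 1. This defines $g_j$ for light $j$. Set the other $g_j$ to zero.

Because $x^*$ is binary, truncation preserves the inequality $g\cdot x^*\ge3\eta$. By (5) and Proposition 3,
$$g\cdot x\le\eta+\frac{2(1+A)}T\cdot\frac{15v\Lambda}\eta\le2\eta .$$
The remaining error probability $\delta/2$ is divided among the uses of Proposition 4. $\|$

**Proof of Theorem 1:** Suppose first that $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$, and let $x^*$ be optimal. We use the relaxation method [1], starting from $x=0$. Whenever Proposition 5 returns $g$, replace $x$ by the Euclidean projection of $x+(\eta/n)g$ onto $P$.

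Projection does not increase the distance to $x^*$. Since $g\cdot(x^*-x)\ge\eta$ and $\|g\|^2\le n$, each step decreases $\|x-x^*\|^2$ by at least $\eta^2/n$. Case (i) is thus reached after at most $n^2/\eta^2$ steps. Projection onto $P$ is a piecewise affine map whose coefficients have polynomial length, so all iterates have polynomial length.

At the final $x$, Markov's inequality gives $F(R(x))\le(1+15\eta)\beta$ with probability at least $2\eta$. The cost of $R(x)$ has mean at most $TB$ and variance at most $TB^2$. It therefore exceeds $2TB$ with probability at most $1/T\le\eta$. Both bounds hold together with probability at least $\eta$.

Draw $O(\eta^{-1}\ln(1/\delta))$ designs, and estimate their failure probabilities to relative error $\eta$. Retain those with estimate at most $(1+17\eta)\beta$. Every retained design has
$$F\le(1+20\eta)\beta=(1+\varepsilon)\beta .$$
Except with probability $\delta$, one of them costs at most $2TB\le4T\,\mathrm{OPT}$.

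Neither OPT nor the dimension need be known. Try each $v\le\lceil\log_2m\rceil$. For each, try $B=0$ and the successive doublings of the least positive cost, until the total cost is reached. Abandon any run that exceeds the step bound, and return the cheapest retained design. A sufficiently small inverse polynomial $\delta$ makes the overall error probability at most $1/4$. $\|$

## 4. A Matching Lower Bound

The factor $\Lambda$ arose from the classes $J_s$, whose marginals decrease doubly exponentially. We now use these scales to encode a covering problem. For a hypergraph $G$ with vertex weights, let $\tau(G)$ be the least weight of a set of vertices meeting every edge.

We use the reduction of Dinur, Guruswami, Khot and Regev [6] for superconstant edge size, in the following weakened form. Take a 3SAT formula of size $n_0$ and an even $k$ with $6\le k=O(\log\log n_0)$. In time $2^{(\log n_0)^{O(1)}}$ the reduction produces a weighted $k$-uniform hypergraph $G_0$ and a number $B>0$. If the formula is satisfiable, then $\tau(G_0)\le B$. Otherwise $\tau(G_0)>kB/4$.

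We first make the edges nearly disjoint and color the vertices. Random sparsification was used for the first purpose in [11]. Colored hypergraphs are treated in [7].

**Proposition 6.** *In randomized time polynomial in $|G_0|$ and $2^k$, we can construct a weighted $k$-uniform hypergraph $G$, with vertices colored by $4k$ colors, such that:*

*(i) two edges share at most one vertex;*

*(ii) the vertices of each edge have distinct colors;*

*(iii) $\tau(G)\le\tau(G_0)$, and with probability at least $0.9$, $\tau(G)\ge\tau(G_0)/2$.*

**Proof:** Let $G_0$ have $e_0$ edges. Put $D=16k4^k$ and $h=20k(e_0Dk)^2$. Replace each vertex $u$ by $h$ copies of weight $w_u/h$, with equally many of each color. For each edge draw $Dh$ independent tuples, each containing a uniformly chosen copy of every vertex of that edge. Delete every tuple that repeats a color or shares two vertices with another drawn tuple. The remaining tuples are the edges of $G$. Properties (i) and (ii) and the first part of (iii) are immediate.

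Fix an edge of $G_0$ and, for each of its vertices, a set of at least $h/2$ copies. A random tuple lies in these sets and has distinct colors with probability at least $(1/2-1/4)^k$. By the Chernoff bound, at least $8kh$ tuples do so, except with probability $e^{-2kh}$. There are at most $e_02^{kh}$ choices of the edge and the sets. Thus the bound holds for all choices with probability at least $0.95$.

The expected number of ordered pairs of tuples sharing two vertices is at most $(e_0Dh)^2k^2/h^2\le h/20$. With probability at least $0.95$, therefore, at most $h$ tuples are deleted for this reason.

When both events occur, a cover of $G$ must contain more than half the copies of some vertex of each edge of $G_0$. This gives $\tau(G)\ge\tau(G_0)/2$. $\|$

Suppose now that $4k=vN$. Name the colors $(r,s)$, with $1\le r\le v$ and $1\le s\le N$. Let $V$ be the vertex set of $G$, and put
$$\beta=\frac1{5\sigma},\qquad K=\lceil\log_2(|V|/\beta)\rceil+2\lceil\log_2(4v)\rceil,\qquad K_s=2^sK .$$

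An *address* $\xi=(\xi^1,\dots,\xi^v)$ consists of $v$ binary strings of length $K_N/2$. For a vertex $u$ of color $(r,s)$, let $\xi[u]$ be the first $K_s/2$ bits of $\xi^r$.

The system has one component $(u,z)$ for each vertex $u$, say of color $(r,s)$, and each binary string $z$ of length $K_s/2$. This component has $K_s$ candidates. Each fails with probability $1/2$ and costs $w_u/(K_s2^{K_s/2})$. The cutsets are
$$C(e,\xi)=\{(u,\xi[u]):u\in e\},$$
for all edges $e$ of $G$ and all addresses $\xi$. They all have $k$ components, so they are minimal once duplicates are removed. Components in no cutset are discarded.

**Proposition 7.** *If $v\ge2$, this system has dimension at most $v$.*

**Proof:** Suppose that $v+1$ components are shattered. They lie in one cutset $C(e,\xi)$, so their vertices have distinct colors. Two of the vertices, $u$ and $u'$, have colors $(r,s)$ and $(r,s')$ with $s<s'$. Let $u''$ be a third.

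Consider a cutset $C(e',\xi')$ containing the components belonging to $u'$ and $u''$. By Proposition 6(i), $e'=e$. Also $\xi'[u']=\xi[u']$, which implies $\xi'[u]=\xi[u]$. The cutset therefore contains the component belonging to $u$ as well. This contradicts shattering. $\|$

**Proposition 8.** *We have $\mathrm{OPT}\le\tau(G)$. Every design costing less than $\tau(G)/16$ fails with probability at least $1/4$.*

**Proof:** Given a cover of $G$, buy all candidates of all components $(u,z)$ with $u$ in the cover. The cost is the weight of the cover. The system can fail only if one of these components fails. This has probability at most $|V|\max_s2^{K_s/2-K_s}=|V|2^{-K}\le\beta$.

Now take a design costing less than $\tau(G)/16$. Call a component of color $(r,s)$ *strong* if it has more than $K_s/8$ installed units. For a uniformly random address $\xi$, consider the vertex set
$$\{u:(u,\xi[u])\text{ is strong}\}.$$
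Its expected weight is at most 8 times the cost of the design, and hence less than $\tau(G)/2$. So there is a set $\Xi$, containing at least half the addresses, on which this vertex set is not a cover. For each $\xi\in\Xi$ choose a cutset $C_\xi=C(e,\xi)$ with no strong component.

Let $t(\xi)$ count the installed units in $C_\xi$, and let $t(\xi,\xi')$ count those in $C_\xi\cap C_{\xi'}$. Define
$$Z=\frac1{|\Xi|}\sum_{\xi\in\Xi}2^{t(\xi)}\,\mathbf 1[C_\xi\text{ fails}].$$
Then $EZ=1$, and $EZ^2$ is the average of $2^{t(\xi,\xi')}$ over $\Xi\times\Xi$.

Let $I_{rs}$ indicate that $\xi^r$ and $\xi'^r$ agree in their first $K_s/2$ bits. The two cutsets share at most one component of color $(r,s)$, and none unless $I_{rs}=1$. Since $\sum_{s'\le s}K_{s'}/8\le K_s/4$, we obtain
$$2^{t(\xi,\xi')}\le\prod_{r=1}^v\Big(1+\sum_{s=1}^NI_{rs}\,2^{K_s/4}\Big).$$
For fixed $\xi$, the average of the right side over all addresses $\xi'$ is
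$$\Big(1+\sum_{s=1}^N2^{-K_s/4}\Big)^v\le\big(1+2\cdot2^{-K/2}\big)^v\le\Big(1+\frac1{2v}\Big)^v<2 .$$
Restricting $\xi'$ to $\Xi$ at most doubles the average. Hence $EZ^2\le4$, and $\Pr[Z>0]\ge1/4$. $\|$

**Proof of Theorem 2:** Take $N=8\lceil\log_2\log_2n_0\rceil$ and $k=vN/4$. Construct $G_0$, then $G$, and then the system. By Proposition 7 its dimension is at most $v$, and by Proposition 8 it is feasible.

Both $K$ and $2^N$ are polylogarithmic in $n_0$, and there are $2^{v2^{N-1}K}$ addresses. The construction therefore takes quasi-polynomial time. Once $n_0$ is large in terms of $v$ and $\sigma$, we have $\Lambda\le c_1N$ for an absolute constant $c_1$.

If the formula is satisfiable, then $\mathrm{OPT}\le B$. If it is not, then with probability at least $0.9$ every design with $F\le\sigma\beta=1/5$ costs at least
$$\frac{\tau(G)}{16}\ge\frac{\tau(G_0)}{32}>\frac{kB}{128}=\frac{vNB}{512}.$$
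Put $c_0=1/(512c_1)$. An algorithm as in the theorem would then decide satisfiability with probability at least $0.9\cdot0.75>2/3$, by comparing the cost of its output with $vNB/512$. $\|$

The same construction shows, with no complexity assumption, that the order $v\Lambda$ in Theorem 3 cannot be improved for $v\ge2$. Let $G$ be a single edge with one vertex of each of the $vN$ colors, and let $\sigma=2$. Let $y$ be the vector of logarithmic variables obtained by buying all units of a uniformly chosen vertex. Then $Ef(y)\le\beta=1/10$. The vector $(vN/8)\,Ey$ assigns $(K_s/8)\ln2$ to every component of color $(r,s)$. The second moment calculation in Proposition 8 does not need integral numbers of units, so it gives $f((vN/8)\,Ey)\ge1/4>2\,Ef(y)$. Here $\Lambda=O(N)$ for large $N$.

Our algorithm uses balancedness only through the absence of the smallest odd-cycle matrix, and the systems constructed in this section need not be balanced. It remains open whether full balancedness permits a constant factor. We also leave open the best joint dependence on $A$ and $\Lambda$.
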